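\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cf}{C_{\mathrm{free}}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Universality and Undecidability of Path Homotopy for Fixed Robots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Planners that return one path per homotopy class, such as Anytime Global Tensor Motion Planning, rely on a computable label that tells the classes apart.
We show that such a label need not exist, even for one fixed robot.
Fix any free-flying solid polyhedron, or any serial arm whose solid polyhedral links are disjoint at some configuration with a rank-six Jacobian.
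We prove that every finite connected 2-complex is homotopy equivalent to a component of this robot's free space among suitable polyhedral obstacles.
If the robot has algebraic data, two consequences follow.
One query has infinitely many homotopy classes, yet every computable homotopy invariant of its paths is constant.
It is also undecidable whether a given query has a second class.
For a slender body that translates and yaws in a voxel map, it is undecidable whether two short paths on either side of a pillar are homotopic.
These four degrees of freedom are the fewest possible, since known results on 3-manifolds give computable labels for three or fewer.
\end{abstract}

\section{Introduction}\label{sec:intro}

A planner that offers several routes must know when two of them are the same.
The usual criterion is homotopy, and the usual tool is a \emph{label}, such as the h-signature~\cite{blk}, that is computed from a path and names its class.
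Labels that distinguish all classes are known in the plane and in several structured spaces~\cite{bg}.
The question is whether they exist for rigid bodies and manipulators in space.

Coumar, Le and Kingston~\cite{clk} make this the remaining question for diverse planning with Global Tensor Motion Planning (GTMP)~\cite{gtmp}.
In any dimension, their sampled graph covers the \(\delta\)-clear classes of bounded length with high probability.
Their Anytime-GTMP then archives the cheapest chain of each class, provided that a label identifying the classes is available~\cite[Prop.~1]{clk}.
They evaluate coverage in the plane and leave manipulators, whose classes they describe as harder to verify, to future work.

We prove that this verification is impossible in general.
The reason is a universality theorem in which the robot is prescribed and only the obstacles vary.
Every free-flying solid polyhedron, and every polyhedral serial arm with disjoint links at a configuration of Jacobian rank six, realizes \emph{every finitely presented group} as the fundamental group of a component of its free space (Thm.~\ref{thm:universal}, Lem.~\ref{lem:robots}).
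The construction wedges the two ends of a link's diameter between two engraved tiles.
Tilting the diameter reduces its height, so the position of the upper end determines which bumps the lower end can cross.
This coupling suffices to impose any list of relations.

The algorithmic consequences hold for robots with algebraic data.
Each of the robots above has a scene in which a query has infinitely many classes and every computable homotopy invariant is constant.
In that scene, an archive that reaches every class must store every class infinitely often (Thm.~\ref{thm:label}).
Whether a fixed robot has a path can be decided in polynomial time~\cite{ss}, but whether it has a second class of paths cannot be decided at all (Thm.~\ref{thm:input}).
A separate construction shows that neither fine engravings nor long paths are essential.
It gives undecidability for a slender body with four degrees of freedom (DoF), unit voxels, unit clearance, and two fixed paths (Thms.~\ref{thm:voxel} and~\ref{thm:input}).
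With at most three DoF, labels always exist (Prop.~\ref{prop:three}).

\section{Related Work}\label{sec:related}

Homology gives computable invariants in every dimension~\cite{blgk,pokorny}, but it can merge distinct homotopy classes.
Bhattacharya and Ghrist~\cite{bg} reduce homotopy-aware search to the word problem of the fundamental group.
They treat knot and link complements, and show that the word problem is solvable for cylindrically deleted coordination spaces of any dimension.
Braids give labels for point agents in the plane~\cite{kasaura}.
High dimension alone is therefore no obstruction.

In the other direction, every finite 2-complex embeds in \(\R^4\) up to homotopy~\cite{dr}, so path homotopy is undecidable for a point among four-dimensional obstacles.
This does not settle the case of a physical robot, whose configuration-space obstacles must all be induced by obstacles in \(\R^3\).
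The closest earlier work is by Sellen~\cite{sellen}.
For each finitely presented group he builds a planar mechanism whose configuration space has that fundamental group, and he deduces undecidability results.
Universality is also known for planar linkages~\cite{km} and packing problems~\cite{ams}.
In these results the mechanism is part of the construction.
Our theorem applies to a robot given in advance, such as a cube or a six-joint arm.

The group theory that we use is not ours.
It consists of Rabin's construction~\cite{rabin} and a group of Nies and Sorbi~\cite{ns}, which builds on Miller~\cite{miller}.
To confine the spare DoF of a robot, we adapt the positive-spanning argument for form closure of Mishra, Schwartz and Sharir~\cite{mss}.

\section{Problem Definition}\label{sec:problem}

A \emph{robot} has finitely many compact links in \(\R^3\), placed rigidly by smooth functions of a configuration \(q\in C\).
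Here \(C\) is a smooth \(d\)-manifold without boundary, with joint limits and self-collisions already removed.
A \emph{solid polyhedron} is a finite union of nondegenerate tetrahedra.
A \emph{scene} is a solid polyhedron, and \(\Cf\) is the open set of configurations at which no link meets it.

For paths in \(\Cf\) from \(q_0\) to \(q_g\), we write \(P\simeq P'\) for homotopy with fixed endpoints and \([P]\) for the class of \(P\).
If a path exists, the classes are in bijection with \(\pi_1(\Cf,q_0)\).
Following~\cite{clk}, a class is \emph{\(\delta\)-clear} if one of its paths stays at distance at least \(\delta\) from collision, in a fixed Riemannian metric on \(C\).
Between spaces, \(\simeq\) denotes homotopy equivalence.

\subsection{Robot Models}

The following two assumptions concern a single configuration \(q_*\).

\begin{assumption}[Mobile diameter]\label{ass:diam}
Some link is a solid polyhedron with two points \(v,w\) at maximal distance that lie on no other link at \(q_*\), and the map \(q\mapsto(v(q),w(q))\) has rank five at \(q_*\).
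\end{assumption}

The other links may have any shape.
For example, they may be the spheres of an arm that holds a box.
Call a boundary point of the robot \emph{exposed} if it lies on only one link and that link coincides with a half-space near it.

\begin{assumption}[Blockable motion]\label{ass:block}
Every nonzero velocity at \(q_*\) gives some exposed point a positive outward normal velocity.
\end{assumption}

Lemma~\ref{lem:robots} verifies both assumptions for the polyhedra and arms of Sec.~\ref{sec:intro}.

A \emph{slender body} is a single link that contains a segment of length \(40\) and lies within distance \(1\) of that segment.
It may be a box, a capsule, or a chain of spheres.
Its \emph{center} is the midpoint of the segment, which is horizontal in the reference pose.
The body either translates and yaws, with \(C=\R^3\times S^1\), or flies freely, with \(C=SE(3)\).

\subsection{Labels and Archives}\label{sec:labels}

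A robot is \emph{effective} if its links, configuration space and placement maps are semialgebraic over the real algebraic numbers, and \(q_*\), when it is used, is algebraic.
In statements about algorithms, scenes and paths are also semialgebraic over the real algebraic numbers.
Polygonal paths with rational waypoints in half-angle coordinates are examples.

A \emph{label} is a program that returns a finite string on every path from \(q_0\) to \(q_g\).
It may be tailored to the scene, and its running time is unrestricted.
It is \emph{invariant} if it is constant on each class, and \emph{complete} if, in addition, distinct classes get distinct strings.
An \emph{archive} is a growing list of paths from \(q_0\) to \(q_g\), printed by a program with access to random bits.
As in Anytime-GTMP, an entry may later be replaced by a homotopic path.

We use one standard fact.
\emph{For an effective robot, one can compute from the scene a finite presentation of \(\pi_1(\Cf,q_0)\), and from any loop at \(q_0\) a word that represents it.}
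Indeed, effective semialgebraic triangulation~\cite[Ch.~5]{bpr} identifies \(\Cf\) with a union of open simplices of a finite complex.
This union deformation retracts onto the subcomplex of the barycentric subdivision spanned by their barycenters, and the simplices visited by a loop give an edge loop there.
In particular, homotopy is semi-decidable: a search through the consequences of the relations halts exactly when \(P\simeq P'\).

\section{Method}\label{sec:method}

We build two kinds of scene.
A pair of \textbf{tiles} serves any robot with a mobile diameter, and a \textbf{voxel building} serves any slender body.

\subsection{Necklace Complexes}\label{sec:necklace}

Let \(S_1,\dots,S_m\subseteq\{1,\dots,n\}\), with \(m,n\ge1\).
For each \(k\le n\), draw the boundary of the rectangle
\[
[0,4m+4]\times\Big[\frac{2k-1}{2n},\ \frac{k}{n}\Big].
\]
The midpoints of its vertical sides split it into an \emph{upper} and a \emph{lower} edge.
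Using these midpoints, join consecutive rectangles by polygonal arcs, alternately on the right and on the left.
Then join the two unused midpoints by an arc around the outside.
The result is a plane graph \(\Gamma\subset[-1,4m+5]\times[0,2]\), a closed necklace with \(n\) beads.

Let \(Z_j\) be the simple cycle around the necklace that takes the upper edge of bead \(k\) if \(k\in S_j\), and the lower edge otherwise.
The \emph{necklace complex} is \(\Gamma\) with a disk attached along each \(Z_j\).
On each of the \(n\) edges that \(Z_j\) does not use, call the point with abscissa \(4j\) a \emph{\(j\)-gate}.

\subsection{Height Functions}\label{sec:heights}

Put \(\ell=4m+6\) and
\begin{gather*}
A=[-\ell,\ell]^2,\qquad Q=[-\ell-1,\ell+1]^2,\\
\Delta=3(\ell+1),\qquad L=2\Delta,\qquad H=2\Delta^2,
\end{gather*}
so that \(Q\) has diameter less than \(\Delta\).

Let \(h\) be piecewise linear on a compact polyhedron \(Y\subset\R^2\), and let \(E>\max h\).
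Triangulate the plane so that \(Y\) is a full subcomplex, \(h\) is affine on its simplices, and every simplex has diameter at most \(\min\{1/2,(E-\max h)/L\}\).
Assign the value \(E\) to all vertices outside \(Y\) and interpolate.
We call the result the \emph{steep extension of \(h\) with plateau \(E\)}.

The lower height function \(f\) is built in three steps.
On \(\Gamma\) it equals \(-1\), except that at each gate it forms a tent of slope \(2L\) with peak value \(1\).
On \(A\) it is the steep extension of \(f|_\Gamma\) with plateau \(2H\).
On \(Q\) it is the steep extension of \(f|_A\) with plateau \(4H\).

The upper height function \(g\) is built from a tree \(T\) with \(m\) legs.
Leg \(j\) runs straight from \(o=(0,-1)\) to \(p_j=(4j,0)\), and then to \(p_j'=(4j,1)\).
Set
\[
g(o)=-H,\qquad g(p_j)=0,\qquad g(p_j')=-3H,
\]
interpolate along the segments, and take the steep extension with plateau \(H\).

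\subsection{Two Tiles}\label{sec:tiles}

Under Asm.~\ref{ass:diam}, choose the frame and the unit of length so that \(v(q_*)=0\) and \(w(q_*)=e_3=(0,0,1)\).
For \(0<\eps<1/(4H)\), which implies \(\eps\Delta<1/2\), the tiles are
\begin{align*}
O_-&=\{(\eps a,\zeta)\mid a\in Q,\ -\eps\le\zeta\le\eps^2f(a)\},\\
O_+&=\{(\eps b,\zeta)\mid b\in Q,\ 1-\eps^2g(b)\le\zeta\le1+\eps\}.
\end{align*}
Suppose that \(v=(\eps a,z)\), and that \(w\) is higher than \(v\) and has horizontal position \(\eps b\), with \(a,b\in Q\).
Then \(w\) has height \(z+1-\eps^2c(a,b)\), where
\[
c(a,b)=\frac{1-\sqrt{1-\eps^2\|a-b\|^2}}{\eps^2}.
\]
On \(Q\times Q\) this function is \(L\)-Lipschitz in each argument, and
\begin{equation}\label{eq:c}
\tfrac12\|a-b\|^2\le c(a,b)\le\|a-b\|^2\le H/2 .
\end{equation}
The point \(v\) is above \(O_-\) and \(w\) is below \(O_+\) exactly when
\begin{equation}\label{eq:between}
\eps^2f(a)<z<\eps^2\big(c(a,b)-g(b)\big).
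\end{equation}
Such a height \(z\) exists exactly when \((a,b)\) belongs to
\[
X=\{(a,b)\in Q\times Q\mid f(a)+g(b)<c(a,b)\}.
\]

\subsection{A Voxel Building}\label{sec:building}

Let \(G=\langle\xi_1,\dots,\xi_n\mid r_1,\dots,r_m\rangle\), with \(m\ge1\).
Puncture an open square \(D\) at \(n\) points, and identify \(\xi_1,\dots,\xi_n\) with standard loops around the punctures.
Represent each \(r_j\), up to free homotopy, by a closed polygon \(\gamma_j\) whose edges are alternately horizontal and vertical.
The polygons may cross themselves and each other.
Perturb them so that all coordinates are rational and no two edges are collinear.
Then scale so that the punctures, the polygon corners and the corners of \(D\) lie in \(100\mathbb{Z}^2\).

Planar neighborhoods in this construction use the maximum norm.
A \emph{pillar} is the closed \(1\)-neighborhood of a puncture, and \(\Pi\) is \(D\) minus the pillars.
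A \emph{slot} is the open \(2\)-neighborhood of an edge, and a \emph{shaft} is the open \(22\)-neighborhood of a polygon corner.
Let \(\Sigma\subset\Pi\) be the union of all slots and shafts, and put
\[
\Omega=\big(\Pi\times(0,4)\big)\cup\big(\Sigma\times(0,24)\big)\cup\big(D\times(20,24)\big).
\]
Thus a ground floor with pillars is joined to an empty upper floor by cuts through a thick slab.
The complement of \(\Omega\) is a union of closed unit voxels.
The scene consists of those that meet the closure of \(D\times(0,24)\).

\section{Theoretical Analysis}\label{sec:theory}

Both constructions force the robot onto one relator curve before it can reach a region where loops contract.
We first show that necklaces lose no generality, and that steep extensions confine motion to their channels.

\begin{lemma}[Necklace normal form]\label{lem:necklace}
Every finite connected 2-complex \(K\) is homotopy equivalent to a necklace complex.
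If \(K\) is given by a presentation, the necklace is computable from it.
\end{lemma}

\begin{proof}
After collapsing a spanning tree, we may assume that \(K\) is the complex of a presentation with at least one generator.
For each generator \(\xi\), add a generator \(\bar\xi\) and the relator \(\xi\bar\xi\).
Replace \(\xi^{-1}\) by \(\bar\xi\) in the original relators, and read \(\bar{\bar\xi}\) as \(\xi\).
For each occurrence of a letter \(\lambda\) in an original relator, add a fresh generator \(\chi\) and the relator \(\bar\lambda\chi\), and replace that occurrence by \(\chi\).
Each addition is an elementary expansion, and each replacement changes an attaching map by a homotopy.
The homotopy type is therefore unchanged.

Number the generators \(\xi_1,\dots,\xi_n\), with the original ones first, the barred ones next, and the fresh ones last, in order of occurrence.
Every relator is now an increasing product \(\prod_{k\in S}\xi_k\).
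Let \(S_2,\dots,S_m\) be these sets, and let \(S_1=\emptyset\).
In the necklace complex, the closed disk on \(Z_1\) contains all of \(\Gamma\) except the upper edges.
Collapsing this disk turns the upper edges into loops \(\xi_k\), and turns \(Z_j\) into \(\prod_{k\in S_j}\xi_k\).
\end{proof}

\begin{lemma}[Steep extensions]\label{lem:steep}
Let \(\hat h\) be the steep extension of \(h:Y\to\R\) with plateau \(E\).
The set \(\{\hat h<E\}\) lies within distance \(1/2\) of \(Y\), and it has a deformation retraction \(\phi_t\) onto \(Y\) such that
\[
\hat h(\phi_t(x))+L\|\phi_t(x)-x\|\le\hat h(x).
\]
\end{lemma}

\begin{proof}
Since \(Y\) is full, a point \(x\notin Y\) with \(\hat h(x)<E\) is uniquely \((1-s)y+sy'\) with \(0<s<1\).
Here \(y\) is in the face of its carrier simplex that lies in \(Y\), and \(y'\) is in the opposite face.
Let \(\phi_t\) replace \(s\) by \((1-t)s\), and let it fix \(Y\).
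This moves \(x\) by \(ts\|y'-y\|\) and lowers \(\hat h\) by \(ts(E-h(y))\).
The bound on simplex diameters gives both claims.
\end{proof}

\subsection{Universality for a Fixed Robot}

\begin{proposition}[Topology between the tiles]\label{prop:tiles}
The set \(X\) is open in \(\R^4\) and homotopy equivalent to the necklace complex.
\end{proposition}

\begin{proof}
We have \(f\ge-1\), \(g\ge-3H\), \(c\le H/2\) and \(H>2\).
Hence \(f(a)<4H\) and \(g(b)<H\) on \(X\), so \(X\) lies in the interior of \(Q\times Q\) and is open.
Apply Lem.~\ref{lem:steep} in both variables.
Because \(c\) is \(L\)-Lipschitz in each, the retractions preserve the defining inequality.
Thus \(X\) deformation retracts onto \(X'=X\cap(A\times T)\).
For \(b\in T\), the fiber of \(X'\) is
\[
A_b=\{a\in A\mid f(a)<c(a,b)-g(b)\}.
\]
Along every segment of \(T\), the slope of \(g\) is at least \(H/\Delta=L\).
So \(A_b\) can only grow as \(b\) moves from \(p_j\) toward either \(o\) or \(p_j'\).

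\emph{The three kinds of fiber.}
At \(p_j'\) the threshold \(c-g\) is at least \(3H\), so \(A_{p_j'}=A\).
At \(o\) and at \(p_j\) the threshold is below \(2H\).
By Lem.~\ref{lem:steep}, these fibers deformation retract onto their intersections with \(\Gamma\).
At \(o\) the threshold exceeds \(1\), so the intersection is all of \(\Gamma\).

At \(p_j\) the condition on \(\Gamma\) is \(f(a)<c(a,p_j)\).
It holds outside the tents, where \(f=-1\).
It holds on the tent of every \(i\)-gate with \(i\ne j\), where \(\|a-p_j\|\ge3\) and so \(c\ge9/2\) by~\eqref{eq:c}.
It fails at every \(j\)-gate, where \(\|a-p_j\|\le1\) and so \(c\le1=f\).
On each side of such a tent, \(f-c\) is strictly monotone.
Thus \(A_{p_j}\cap\Gamma\) omits exactly one closed interior subarc, possibly a point, from each edge not used by \(Z_j\).
It therefore deformation retracts onto \(Z_j\).

\emph{Gluing.}
Let \(T_0\) and \(T_j\) be the components of \(T\setminus\{p_1,\dots,p_m\}\) that contain \(o\) and \(p_j'\), respectively.
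Let \(I_j\) be leg \(j\) without its two ends.
The sets
\begin{align*}
U_0&=\big(X'\cap(A\times T_0)\big)\cup\textstyle\bigcup_j\,(A_{p_j}\times I_j),\\
U_j&=\big(X'\cap(A\times T_j)\big)\cup(A_{p_j}\times I_j)
\end{align*}
lie in \(X'\), by the growth of the fibers, and form an open cover of it.
The sets \(U_1,\dots,U_m\) are disjoint, and \(U_0\cap U_j=A_{p_j}\times I_j\).
Sliding \(b\) to \(o\) preserves \(U_0\), and sliding \(b\) to \(p_j'\) preserves \(U_j\).
Hence the projection \((a,b)\mapsto a\) gives compatible homotopy equivalences
\[
U_0\to A_o,\qquad U_0\cap U_j\to A_{p_j},\qquad U_j\to A .
\]
The inclusions \(\Gamma\subset A_o\) and \(Z_j\subset A_{p_j}\) are also compatible homotopy equivalences.
By the gluing theorems for open covers~\cite[Props.~4G.1, 4G.2]{hatcher}, \(X'\) is homotopy equivalent to the double mapping cylinder of
\[
\Gamma\longleftarrow\textstyle\bigsqcup_j Z_j\longrightarrow\bigsqcup_j A .
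\]
Since \(A\) is contractible, this has the homotopy type of \(\Gamma\) with a disk attached along each \(Z_j\).
\end{proof}

\begin{theorem}[Universality]\label{thm:universal}
Fix a robot that satisfies Asms.~\ref{ass:diam} and~\ref{ass:block}.
For every finite connected 2-complex \(K\), there is a scene in which a component of \(\Cf\) is homotopy equivalent to \(K\).
Under Asm.~\ref{ass:diam} alone, there is a scene in which a component retracts onto a subspace homotopy equivalent to \(K\).
For an effective robot, the scene and a point of the component are computable from a presentation that defines \(K\).
\end{theorem}

\begin{proof}
Build \(f\) and \(g\) from the necklace given by Lem.~\ref{lem:necklace}.
The constants \(\tau,\rho,\mu,\eta\) below depend only on the robot, and \(\eps\) is chosen after all of them.

\emph{Step 1: the ends of a diameter are sharp.}
At \(q_*\), every vertex \(x\ne0\) of the distinguished link has \(\|x-e_3\|\le1\), so \(\langle x,e_3\rangle\ge\|x\|^2/2>0\).
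There are finitely many vertices.
Hence the link lies in a convex cone \(\{\langle x,e_3\rangle\ge2\tau\|x\|\}\) with \(\tau>0\), and likewise at \(w\).

Let \(u(q)\in\R^5\) list the horizontal positions of \(v\) and \(w\) and the height of \(v\).
By the rank condition, \(u\) extends to a chart \((u,y)\in\R^5\times\R^{d-5}\) centered at \(q_*\).
Take \(\rho\) small, and let \(B=\{\|u\|\le\rho,\ \|y\|\le\rho\}\).
Throughout \(B\), the other links avoid fixed balls about \(0\) and \(e_3\), and all points \(x\) of the distinguished link satisfy
\begin{equation}\label{eq:cone}
\begin{aligned}
\langle x-v,e_3\rangle&\ge\tau\|x-v\|,\\
\langle w-x,e_3\rangle&\ge\tau\|x-w\|.
\end{aligned}
\end{equation}

\emph{Step 2: only the ends can touch the tiles.}
Let \(V\) be the set of all \(u=(\eps a,\eps b,z)\) with \(a,b\in Q\) that satisfy~\eqref{eq:between}.
It is open, and its diameter and distance from the origin tend to zero with \(\eps\).
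Moving \(z\) to the middle of its interval shows that \(V\simeq X\), and \(X\simeq K\) by Prop.~\ref{prop:tiles}.

Take \(\eps\) so small that \(\|u\|<\rho/2\) on \(V\), the tiles lie in the fixed balls, and \(f\) and \(g\) have Lipschitz constants below \(\tau/\eps\).
The engraved faces of the tiles then have slope less than \(\tau\).
By~\eqref{eq:cone}, the robot misses both tiles whenever \((u,y)\in B\) and \(u\in V\).
On \(\partial V\), one of the inequalities in~\eqref{eq:between} is an equality, so \(v\) or \(w\) touches a tile.

If the scene consists of the tiles alone, consider the free configurations with \(u(q)\in V\) and with \(w\) higher than \(v\).
On this set the height difference exceeds \(1/2\), so the set is both open and closed in \(\Cf\).
The map \(q\mapsto(u(q),0)\) retracts it onto the connected set \(V\times\{0\}\).
This proves the claim under Asm.~\ref{ass:diam} alone.

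\emph{Step 3: a cage for the other coordinates.}
By Asm.~\ref{ass:block} and compactness of the unit sphere, there are finitely many exposed points \(x_i\), with outward unit normals \(n_i\), whose normal velocities \(\lambda_i\) satisfy
\[
\max_i\lambda_i(\dot q)\ge\mu\|\dot q\|\quad\text{for all }\dot q\in\R^d,
\]
for some \(\mu>0\).
Write \(x_i(q)\) and \(n_i(q)\) for the moved point and normal, and put
\[
h_i(q)=\frac{\langle x_i(q)-x_i,\ n_i(q)\rangle}{\langle n_i,\ n_i(q)\rangle}.
\]
Then \(h_i(q_*)=0\) and \(dh_i(q_*)=\lambda_i\).
Shrink \(\rho\) so that three conditions hold on \(B\): \(\|dh_i-\lambda_i\|\le\mu/8\); the angle between \(n_i(q)\) and \(n_i\) is below \(\pi/4\); and in a fixed ball about \(x_i\) the robot coincides with the moved half-space.

Choose a small \(\eta\in(0,\mu\rho/2]\).
Inside each of these balls, add to the scene a tetrahedron with apex \(x_i+\eta n_i\) whose edges leave the apex at angles below \(\pi/4\) from \(n_i\).
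For \(q\in B\), the robot meets this tetrahedron exactly when it contains the apex, that is, when \(h_i(q)\ge\eta\).
Require \(\eps\) also to be so small that \(|h_i(u,0)|\le\eta/4\) on \(V\), and set
\[
W=\{(u,y)\mid u\in V,\ \|y\|<\rho,\ \max_i h_i(u,y)<\eta\}.
\]

\emph{Step 4: \(W\) is the required component.}
The set \(W\) is open and contained in \(\Cf\).
On \(W\) we have
\[
\tfrac78\mu\|y\|-\tfrac14\eta\le\max_i h_i(u,y)<\eta ,
\]
so \(\mu\|y\|<10\eta/7\) and \(\|y\|<5\rho/7\).
Every boundary point of \(W\) therefore has \(u\in\partial V\) or some \(h_i=\eta\), and is a collision.
Thus \(W\) is closed in \(\Cf\).

Finally, let \((u,y)\in W\) and \(0\le t\le1\).
If \(\lambda_i(0,y)\ge\mu\|y\|/8\), then \(h_i(u,ty)\) is nondecreasing in \(t\), so it stays below \(\eta\).
Otherwise,
\[
h_i(u,ty)\le\tfrac14\eta+\tfrac14\mu\|y\|<\eta .
\]
Hence \(W\) deformation retracts onto \(V\times\{0\}\simeq K\).
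In particular it is connected, so it is a component of \(\Cf\).

For an effective robot, the frame, the chart and the cage can be chosen with algebraic data, independently of \(K\).
The functions \(f\) and \(g\) can be built with rational data, and a suitable rational \(\eps\) is computed from them.
To get a point of the component, take \(a\) a vertex of \(\Gamma\), \(b=o\), \(z\) in the middle of its interval, and \(y=0\).
\end{proof}

\begin{lemma}[Robots covered]\label{lem:robots}
A free-flying solid polyhedron satisfies Asms.~\ref{ass:diam} and~\ref{ass:block}.
Consider a serial arm with revolute or prismatic joints and solid polyhedral links.
It satisfies Asm.~\ref{ass:block} if its links have disjoint interiors at all configurations near \(q_*\) and each moving link has exposed points with three independent normals.
It satisfies both assumptions if, at \(q_*\), its links are pairwise disjoint and the Jacobian of some link has rank six.
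\end{lemma}

\begin{proof}
Rigid motions act transitively on pairs of points at a given distance, so rank six for a link implies rank five for its diameter.
Disjoint links stay disjoint nearby, their faces consist almost entirely of exposed points, and the face normals of each span \(\R^3\).
It remains to prove the middle statement, by an argument that also applies to one free body.

A velocity \(\dot q\) gives each link a field \(F(x)=\nu+\omega\times x\).
This field has zero divergence, and hence zero flux through the boundary of the link.
Almost every boundary point is either exposed or lies in a flat patch shared by two links with opposite normals.
On a shared patch the two fields have the same normal component, since otherwise \(\dot q\) or \(-\dot q\) would make the interiors overlap.
These fluxes cancel, so the total flux through the exposed points is zero.

If no exposed point moves outward, then \(\langle F,n\rangle=0\) at all of them, where \(n\) is the outward normal.
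On an open piece of a face, the identity \(\langle\nu,n\rangle+\langle x,n\times\omega\rangle=0\) forces \(n\times\omega=0\) and \(\langle\nu,n\rangle=0\).
Three independent normals give \(\omega=\nu=0\).
All links are then at rest, so \(\dot q=0\).
\end{proof}

\subsection{Four Degrees of Freedom}

In the voxel building the relator curves cross, but a slender body cannot turn from one slot into the other at a crossing.
Let \(\Pi_0\) be the set of points of \(D\) at maximum-norm distance more than \(30\) from the punctures and from \(\partial D\).
The inclusion \(\Pi_0\subset\Pi\) is a homotopy equivalence.
With its center at height \(2\) over \(\Pi_0\), the body has workspace clearance at least \(1\) at every yaw.
Let \(\iota:\Pi_0\to\Cf\) place it there with yaw zero.

\begin{theorem}[Every group in a voxel map]\label{thm:voxel}
Let \(G\) be finitely presented.
For any slender body in the voxel building of \(G\), the map \(\iota\) induces an embedding of \(G\) as a retract of \(\pi_1(\Cf,q_0)\), where \(q_0\in\iota(\Pi_0)\).
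\end{theorem}

\begin{proof}
\emph{The relations hold.}
Parameterize \(\gamma_j\) so that it pauses at its corners.
Choose a periodic yaw function \(\theta\), with values in \([0,\pi/2]\), that aligns the body with each edge and changes only during the pauses.
Starting from the loop \(\iota\circ\gamma_j\), deform the yaw linearly from \(0\) to \(\theta\).
The horizontal projection of the body now stays inside \(\Sigma\), so the whole loop can be raised to height \(22\).
There its position and yaw contract linearly to constants.
Hence \(\iota\) induces a homomorphism \(G\to\pi_1(\Cf,q_0)\).

\emph{No further relations hold.}
Take disjoint copies of all slots and shafts, and glue each slot to the shafts at its two ends along their overlap.
The result \(\hat\Sigma\) is a disjoint union of \(m\) annuli, and the projection \(\hat\Sigma\to\Sigma\) sends their cores to the \(\gamma_j\).
The projection is a local homeomorphism.
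It is two-to-one over the squares where slots cross, and one-to-one elsewhere.

Form \(Y\) from \(\Pi\) and \(\hat\Sigma\times[8,16]\) by attaching level \(8\) through the projection and collapsing level \(16\) to an apex.
By van Kampen's theorem, \(\pi_1(Y)\) is the free product of \(G\) and a free group of rank \(m-1\).
We construct a continuous map to \(Y\) from the free configurations whose center \((x,z)\) lies in \(\Omega\).

Suppose that \(8\le z\le16\).
The segment of the body lies in \(\Omega\), so its ends have heights in \((0,24)\).
Its middle half thus has heights in \((4,20)\) and vertical extent less than \(12\).
This half projects to a segment \([x-t,x+t]\subset\Sigma\) with \(8<\|t\|\le10\).

Put a crossing at the origin.
Within distance \(50\) of it, \(\Sigma\) is the cross \(\{|x_1|<2\}\cup\{|x_2|<2\}\).
Let \(\|x\|_\infty<10\), and suppose that \(|t_2|\ge|t_1|\), so \(|t_2|>5\).
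We claim that \(|x_1|<2\).
If not, then \(|x_2|<2\), so \(|x_2\pm t_2|>2\).
This forces \(|x_1\pm t_1|<2\) for both signs, and hence \(|x_1|<2\) after all.
Symmetrically, \(|t_1|\ge|t_2|\) implies \(|x_2|<2\).
If \(|t_1|=|t_2|\), both conclusions would hold and \(x+t\) would lie outside the cross.

Near a crossing, the dominant coordinate of \(t\) is therefore locally constant, and it selects a slot that contains \(x\).
Let \(\hat x\in\hat\Sigma\) be the lift of \(x\) to that slot.
Away from the crossing squares, let \(\hat x\) be the unique lift.
The two rules agree where both apply, so \(\hat x\) is a continuous function of the configuration.

Send a configuration to \(x\in\Pi\) if \(z\le8\), to \((\hat x,z)\) if \(8\le z\le16\), and to the apex if \(z\ge16\).
This map is continuous, and its composition with \(\iota\) is the inclusion \(\Pi_0\subset Y\).
The composite \(G\to\pi_1(\Cf,q_0)\to\pi_1(Y)\to G\) is thus the identity.
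\end{proof}

\subsection{Consequences for Labels and Anytime Archives}

We use three published results.
\begin{enumerate}
\item[(R1)] There is a nontrivial finitely presented group \(G_*\) such that, for any two distinct elements, no decidable set of words contains all words for the first and no word for the second~\cite[Thm.~3.2]{ns}. In particular, \(G_*\) is infinite and has an undecidable word problem.
\item[(R2)] From a word \(\alpha\) in a finitely presented group \(G\), one can compute a finite presentation of a group that is trivial if \(\alpha=1\) in \(G\), and that contains \(G\) otherwise~\cite{rabin}.
\item[(R3)] If one program decides a set correctly on all inputs for a set of infinite random tapes of positive measure, then the set is decidable~\cite{dmss,sacks}.
\end{enumerate}

\begin{theorem}[One scene defeats every label]\label{thm:label}
Fix an effective robot that satisfies Asm.~\ref{ass:diam} or is a slender body.
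There are a scene, a query \((q_0,q_g)\), a number \(\delta>0\), and an infinite family \(\mathcal F\) of \(\delta\)-clear classes with the following properties.
\begin{enumerate}
\item[(i)] If a label is constant on each of two classes of \(\mathcal F\), then it takes the same value on both.
\item[(ii)] For every archive, almost surely, if each class of \(\mathcal F\) receives an entry, then each receives infinitely many.
\end{enumerate}
Under Asms.~\ref{ass:diam} and~\ref{ass:block}, \(\mathcal F\) can be taken to consist of all classes, so every invariant label is constant.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:universal} or~\ref{thm:voxel} gives a scene with an embedding \(G_*\to\pi_1(\Cf,q_0)\), which is an isomorphism under both assumptions.
Fix a loop for each generator, and a path from \(q_0\) to any algebraic \(q_g\) in the same component.
For a word \(\alpha\), let \(P_\alpha\) follow the loops spelled by \(\alpha\) and then this path.
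The map \(\alpha\mapsto P_\alpha\) is computable, and \(P_\alpha\simeq P_\beta\) exactly when \(\alpha=\beta\) in \(G_*\).
All these paths lie in one compact subset of \(\Cf\), so their classes are \(\delta\)-clear for a common \(\delta\).
Let \(\mathcal F\) consist of these classes.

(i) Suppose that a label \(\kappa\) takes different constant values on \([P_\beta]\) and \([P_{\beta'}]\).
Then the decidable set \(\{\alpha\mid\kappa(P_\alpha)=\kappa(P_\beta)\}\) contradicts (R1).

(ii) Identify each entry with the path first printed for it, and suppose that the claim fails with positive probability.
There are only countably many words and finite sets of encoded paths.
So there are a word \(\beta\) and a finite set \(S\subset[P_\beta]\) such that, with positive probability, the archive reaches all of \(\mathcal F\) and all its entries in \([P_\beta]\) belong to \(S\).

Given \(\alpha\), run the archive together with the homotopy search of Sec.~\ref{sec:labels} until an entry homotopic to \(P_{\alpha\beta}\) is found.
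Answer that \(\alpha=1\) exactly when this entry is in \(S\).
On the event above, the procedure halts and is correct for every \(\alpha\).
By (R3), the word problem of \(G_*\) is decidable, which contradicts (R1).
\end{proof}

A planner can still merge two entries once it finds a homotopy between them, and every duplicate is then removed eventually.
Part (ii) shows that it cannot avoid creating the duplicates.

Theorem~\ref{thm:label} uses arbitrarily long paths, whereas the coverage guarantee of~\cite{clk} concerns bounded length.
Part (ii) of the next theorem shows that a length bound does not help an algorithm that must work in every scene.

\begin{theorem}[Undecidability with the scene as input]\label{thm:input}
\leavevmode
\begin{enumerate}
\item[(i)] Fix an effective robot that satisfies Asms.~\ref{ass:diam} and~\ref{ass:block}. Given a scene and a query that has either exactly one class or infinitely many, it is undecidable which holds.
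\item[(ii)] Fix an effective slender body. There are two fixed translational paths, each made of two segments of length \(100\), for which the following is undecidable: given a voxel scene in which both have workspace clearance at least \(1\), are they homotopic?
\end{enumerate}
\end{theorem}

\begin{proof}
We reduce the word problem of \(G_*\) to each question.
Let \(\alpha\) be a word.

(i) Apply Thm.~\ref{thm:universal} to the presentation given by (R2), and choose the start and the goal in the resulting component.
There is one class if \(\alpha=1\), and there are infinitely many otherwise.

(ii) Add a generator \(\xi_0\) and the relator \(\xi_0^{-1}\alpha\) to the presentation of \(G_*\).
This does not change the group.
Construct the voxel building with the pillar of \(\xi_0\) at the origin.
The boundary of \([-50,50]^2\) lies in \(\Pi_0\), and two opposite corners split it into two paths.
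Together they form a loop conjugate to \(\xi_0^{\pm1}\).
By Thm.~\ref{thm:voxel}, their images under \(\iota\) are homotopic exactly when \(\alpha=1\).
\end{proof}

The paths in (ii) are the two chains of a GTMP graph with one layer, two samples and straight edges.
Even for this graph, the number of covered classes cannot be computed from the scene.

The last statement combines known results to show that four DoF are necessary.

\begin{proposition}[Labels up to three DoF]\label{prop:three}
For an effective robot with \(d\le3\), a complete label can be computed from the scene and the query.
\end{proposition}

\begin{proof}
Compute a finite presentation of \(\pi_1(\Cf,q_0)\).
This is the fundamental group of a component of the 3-manifold \(\Cf\times\R^{3-d}\).
Finitely generated 3-manifold groups are residually finite, by the theorems of Scott and Hempel together with geometrization~\cite{afw}.
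The word problem is therefore solved by McKinsey's procedure~\cite{mckinsey}: search in parallel for a derivation of \(\alpha=1\) and for a finite quotient in which \(\alpha\ne1\).
Close each path to a loop with one fixed return path.
Label it by the first word, ordered by length and then alphabetically, that represents this loop.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

A fixed robot with a mobile polyhedral diameter and blockable motion realizes every finite connected 2-complex, up to homotopy, as a component of its free space (Thm.~\ref{thm:universal}).
For effective robots of this kind, a query can have infinitely many classes and no nonconstant invariant label (Thm.~\ref{thm:label}), and the existence of a second class is undecidable (Thm.~\ref{thm:input}).
Undecidability of path homotopy first appears at four DoF (Thm.~\ref{thm:input}, Prop.~\ref{prop:three}).
The coverage of classes by a sampled graph~\cite{clk} is unaffected.
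Sorting its chains into classes in every scene is impossible, so a general planner must accept coarser labels, allow late merges, or restrict its scenes.

These are worst-case results, and the tiles leave very little clearance.
We do not know whether arms modeled only by spheres are universal, or which four-joint arms are.
It also remains to find checkable conditions on manipulation scenes that guarantee a complete label.

\end{document}
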